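\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\spn}{\operatorname{span}}

\title{\textbf{Sharp Rates for Causal Sufficient Dimension Reduction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The causal central mean subspace is the smallest linear summary of $p$ continuous exposures that determines their exposure-response surface. Hsiao, Chang and Nabi (2026) estimate it from first-stage fitted values with uniform error $R_n$. At every bandwidth, their error bound is at least of order $R_n^{3/4}+(\log n/n)^{3/(p+4)}$. We show that the same input yields the rate $R_n+n^{-4/d_0}$, where the structural dimension $d_0$ need not be known. More generally, we find the exact order of the error that can be guaranteed given the exposures, for every integer smoothness $s\ge2$ and every $\ell_r$ measure of first-stage error. We then determine two minimax rates for estimation from the observed data. If the outcome regression and generalized propensity score are learned with errors $R_m$ and $R_\pi$, the rate is $n^{-1/2}+R_mR_\pi$. If the nuisance functions have smoothness $s$ in the exposures and $t$ in $q$ confounders, it is $n^{-\min\{1/2,\,4/(4+p/s+q/t)\}}$. The last rate does not involve $d_0$: under confounding, finding the reduction is itself subject to the curse of dimensionality.
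\end{abstract}

\section{Introduction}

Studies of environmental mixtures ask how an outcome responds to joint interventions on several continuous exposures. The answer is the exposure-response surface (ERS) $\mu(x)=\E(Y^x)$, $x\in\R^p$, which is hard to estimate and to display unless $p$ is small. Causal sufficient dimension reduction supposes that $\mu(x)=g(\beta_0^\top x)$ for an unknown link $g$ and a matrix $\beta_0$ with $d_0<p$ columns. Its target is the smallest such column space, the \emph{causal central mean subspace} (CCMS).

\citet{nabi} introduced the problem and derived semiparametric estimating equations, which involve several nuisance functions that depend on the unknown subspace. \citet{hcn} proposed a simpler two-stage method, csMAVE. It estimates $\mu$ at the observed exposures and passes the fitted values to the minimum average variance estimator of \citet{xia}. Their main theorem bounds the subspace error by $h^3+h\{\log n/(nh^p)\}^{1/2}+R_n/h$, where $h$ is a bandwidth and $R_n$ is the uniform first-stage error. This bound inflates $R_n$, deteriorates with $p$, and is never of order $n^{-1/2}$. We know of no sharper result for this setting and no lower bound for the CCMS. The more recent work of \citet{choi} reduces the confounders and so has a different target.

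Our constructions draw on three bodies of work. In regression, index spaces have long been recovered from weighted averages of the gradient \citep{hs,hjps,dp}; \citet{yuan} obtain the parametric rate in this way when the design density is known. In functional estimation, doubly robust estimators \citep{dml} are optimal when nuisance functions are learned by black boxes \citep{bkw,js}, and higher-order corrections are optimal under smoothness \citep{bm,kp,robins08,robins09}. These lower bounds do not apply directly to the CCMS, because the competing distributions must all have an ERS of exact index form. Finally, \citet{dob} improve variance estimation under random design by combining close pairs of observations with polynomial approximation on a coarser scale. Our second-stage analysis uses the same two-scale idea.

We make the following contributions. (i) From the input of csMAVE we obtain the rate $R_n+n^{-4/d_0}$ and select $d_0$ consistently. The exposure density need not be smooth, and the result extends to first stages that are accurate only on average. (ii) We show that this rate is exact conditionally on the exposures, with a logarithmic gain when $d_0=1$. (iii) With black-box nuisance estimates, we show that the minimax rate is $n^{-1/2}+R_mR_\pi$ and attain it by one singular value decomposition. (iv) We find the minimax rate under H\"older smoothness. Root-$n$ estimation is possible exactly when $p/s+q/t\le4$.

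Section~\ref{sec:frame} sets out the model. Section~\ref{sec:fitted} treats estimation from fitted values, and Section~\ref{sec:data} treats estimation from the observed data. Section~\ref{sec:disc} discusses limitations. The appendix compares assumptions and contains all proofs.

\section{Causal dimension reduction framework}\label{sec:frame}

\subsection{Setup and identification}

We observe $n$ independent copies of $(Y,X,C)$, with outcome $Y\in\R$, exposure $X\in\X\subset\R^p$ and confounders $C\in\mathcal C\subset\R^q$. Write $m(x,c)=\E(Y\mid X=x,C=c)$ for the outcome regression. The generalized propensity score $\pi(x\mid c)$ is the conditional density of $X$. Fix an integer $s\ge2$ and a constant $L\ge1$.

\begin{assumption}[Identification]\label{a:id}
$Y=Y^X$; $Y^x$ is independent of $X$ given $C$ for each $x\in\X$; and $\pi\ge1/L$ on $\X\times\mathcal C$.
\end{assumption}

Under Assumption~\ref{a:id}, $\mu(x)=\E\{m(x,C)\}$, and the density $f_X$ of $X$ is at least $1/L$ on $\X$.

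\subsection{The target subspace}

Matrices and derivative tensors are measured in operator norm. For a function $u$, let $[u]_s$ be the Lipschitz constant of $\nabla^{s-1}u$. Let $\|u\|_s$ be the maximum of $[u]_s$ and $\sup\|\nabla^ku\|$, $0\le k<s$.

\begin{assumption}[Index structure]\label{a:index}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item $\X$ is compact, its boundary has Lebesgue measure zero, and $f_X\le L$.
\item $\mu(x)=g(\beta_0^\top x)$, where $\beta_0\in\R^{p\times d_0}$ has orthonormal columns, $1\le d_0<p$, and $\|g\|_s\le L$.
\item $\E\{\nabla g(\beta_0^\top X)\nabla g(\beta_0^\top X)^\top\}\succeq I/L$.
\end{enumerate}
\end{assumption}

We use (b) to extend $\mu$ to $\R^p$. Any subspace through which $\mu$ factors contains $\nabla\mu(x)$ for all interior points $x$ of $\X$. By (c), the CCMS therefore exists and equals $\spn(\beta_0)$. For $\beta$ with orthonormal columns write $P_\beta=\beta\beta^\top$, and put $P_0=P_{\beta_0}$. Our loss is $\|\hat P-P_0\|$. It dominates the loss $\|(I-\hat P)\beta_0\|$ of \citet{hcn}, and the two agree when $\hat P$ is a projection of rank $d_0$.

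The letters $K$ and $\kappa$ denote positive constants that may change between occurrences. They, and the constants in $\lesssim$ and $\asymp$, depend only on $L$, $\X$, the dimensions and the smoothness indices. We call $a_n$ a \emph{minimax lower bound} over a class of laws if every estimator based on the full sample satisfies
\[
\sup_{\Prob}\ \Prob\big(\|\hat P-P_0\|\ge\kappa a_n\big)\ge1/4 .
\]
In such statements $\X=[0,1]^p$, $\mathcal C=[0,1]^q$ with $q\ge1$, $d_0$ is known, and $L$ exceeds a constant determined by the dimensions and smoothness indices.

\section{Estimating the CCMS from fitted values}\label{sec:fitted}

For $1\le r<\infty$ let $\|u\|_{n,r}=\{n^{-1}\sum_i|u(X_i)|^r\}^{1/r}$, and let $\|u\|_{n,\infty}=\max_i|u(X_i)|$.

\begin{assumption}[First stage]\label{a:first}
For some $r\in[1,\infty]$ and $R_n\to0$, the fitted values $\hat\mu(X_1),\dots,\hat\mu(X_n)$ satisfy $\|\hat\mu-\mu\|_{n,r}=O_p(R_n)$.
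\end{assumption}

The fitted values may depend on the sample in any way.

\subsection{The existing bound}

Theorem~1 of \citet{hcn} concerns $s=3$ and $r=\infty$. For a bandwidth $h\to0$ with $R_n=o(h^2)$ and $nh^p/\log n\to\infty$, it gives the rate on the left of
\begin{equation}\label{eq:old}
h^3+h\Big(\frac{\log n}{nh^p}\Big)^{1/2}+\frac{R_n}{h}\ \gtrsim\ R_n^{3/4}+\Big(\frac{\log n}{n}\Big)^{3/(p+4)} .
\end{equation}
The inequality follows by comparing $h$ with $R_n^{1/4}$ and with $(\log n/n)^{1/(p+4)}$.

\subsection{A constrained index fit}

We replace the local fits of MAVE by one global fit. Let $\F_d(\Lambda)$ consist of the functions $F(x)=\gamma(\beta^\top x)$ with $\beta\in\R^{p\times d}$, $\beta^\top\beta=I$ and $\|\gamma\|_s\le\Lambda$. For a radius $\Lambda_n$ and a tolerance $\eta_n$, define
\[
\hat F_d\in\operatorname*{arg\,min}_{F\in\F_d(\Lambda_n)}\|F-\hat\mu\|_{n,r},\qquad
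\hat d=\min\{d\ge1:\|\hat F_d-\hat\mu\|_{n,r}\le\eta_n\},
\]
with $\hat d=p$ if no $d\le p$ qualifies. Minimizers exist by the Arzel\`a--Ascoli theorem. Let $\hat P=P_{\hat\beta}$, where $\hat\beta$ is an index matrix of $\hat F_{\hat d}$.

To state the rate, define the increasing function
\[
\psi(\tau)=\begin{cases}\tau^{d_0},&d_0\ge2,\\ \tau\{1+s^{-1}\log(1/\tau)\}^{s-1},&d_0=1,\end{cases}\qquad 0<\tau\le1 .
\]
Let $\tau_n(R)$ be the largest $\tau\in(0,1]$ for which
\begin{equation}\label{eq:tau}
n\psi(\tau)\le1\qquad\text{or}\qquad n^{-s/d_0}\,\tau\,\psi(\tau)^{1/r}\le R,
\end{equation}
and set $\varepsilon_n(R)=n^{-s/d_0}\tau_n(R)$. Always $\varepsilon_n(R)\le n^{-s/d_0}$, and solving \eqref{eq:tau} gives
\begin{equation}\label{eq:explicit}
R+\varepsilon_n(R)\asymp
\begin{cases}
R+n^{-(s+1)/d_0},&r=\infty,\ d_0\ge2,\\
R+n^{-(s+1)}(\log n)^{1-s},&r=\infty,\ d_0=1,\\
R+(R^rn^{-s})^{1/(r+d_0)}+n^{-(s+1)/d_0},&r<\infty,\ d_0\ge2 .
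\end{cases}
\end{equation}

\begin{theorem}[Convergence of the index fit]\label{thm:upper}
Let Assumptions~\ref{a:id}--\ref{a:first} hold. Suppose that $R_n=o(\eta_n)$, that $\Lambda_n^{p+1}\eta_n\to0$, and that $L\le\Lambda_n\le\log n$ for large $n$. Then $\Prob(\hat d=d_0)\to1$ and
\[
\|\hat P-P_0\|=O_p\{R_n+\Lambda_n\,\varepsilon_n(R_n)\}.
\]
In particular, for $s=3$, $r=\infty$ and a constant radius, $\|\hat P-P_0\|=O_p(R_n+n^{-4/d_0})$.
\end{theorem}

The proof is in Appendix~\ref{p:upper}.

The new rate is of strictly smaller order than \eqref{eq:old} for all $p$, $d_0$ and $R_n\to0$. For example, with $p=10$ and $d_0=2$ it replaces $R_n^{3/4}+(\log n/n)^{3/14}$ by $R_n+n^{-2}$. The factor $1/h$ in \eqref{eq:old} comes from comparing exposures at distance $h$. Our proof compares exposures that are very close along the CCMS and a fixed distance apart across it. A wrong subspace then produces a discrepancy proportional to its error.

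\begin{remark}
If no bound on $L$ is known, take any bandwidth $h$ allowed by \citet{hcn} and set $\eta_n=h$ and $\Lambda_n=\min\{\log n,\log(1/h)\}$. For $s=3$ the error is then $O_p(R_n+n^{-3/d_0}\log n)$. This is still of smaller order than \eqref{eq:old}, and it holds even if $R_n$ bounds only the mean absolute error.
\end{remark}

\subsection{Sharpness}

\begin{theorem}[Lower bounds for the second stage]\label{thm:lower}
Let $R\in[0,1]$, possibly depending on $n$.
\begin{enumerate}[label=(\alph*)]
\item Let Assumptions~\ref{a:id} and~\ref{a:index} hold, and let $r\in[1,\infty]$. For each $\epsilon>0$ there is $\kappa_\epsilon>0$ such that, for large $n$, the following holds with probability at least $1-\epsilon$. Some surface $F(x)=\gamma(\beta^\top x)$ satisfies Assumption~\ref{a:index}(b,c) with constant $2L$, and
\[
\|F-\mu\|_{n,r}\le R,\qquad \|P_\beta-P_0\|\ge\kappa_\epsilon\{R+\varepsilon_n(R)\}.
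\]
\item There is a fixed function $\hat\mu$ such that $R$ is a minimax lower bound over the laws that satisfy Assumptions~\ref{a:id} and~\ref{a:index} and $\sup_\X|\hat\mu-\mu|\le R$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{p:lower}.

In (a), the values $\mu(X_i)$ are admissible first-stage output for both $\mu$ and $F$. Any second stage must therefore err by order $R+\varepsilon_n(R)$ on one of them. So the rates in \eqref{eq:explicit}, including the logarithm, are exact at every $\mu$ for guarantees that hold given the exposures. The surface $F$ depends on the exposures, and we do not claim that $\varepsilon_n(R)$ is an unconditional lower bound. Part (b) is unconditional and allows use of all the data. It matches Theorem~\ref{thm:upper} whenever $R_n\ge n^{-s/d_0}$, and for $r=\infty$ whenever $R_n\ge n^{-(s+1)/d_0}$.

\section{Estimating the CCMS from the observed data}\label{sec:data}

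By Theorem~\ref{thm:lower}(b), an error below $R_n$ requires information beyond the accuracy of $\hat\mu$. We consider two kinds of information. Throughout this section $\X$ is known, and all laws satisfy $\E(Y^4\mid X,C)\le L$.

\subsection{A linear representation}

List the open balls with rational center and radius whose closures lie in the interior of $\X$. Fix smooth functions $\phi_j\ge0$, not identically zero, with $\phi_j$ supported in the $j$th ball and $\|\phi_j\|_{s+1}\le1/j$. Constants may now depend on this choice. Let $J\to\infty$ with $n$ at any speed, and let $\Gamma$ be the $p\times J$ matrix of weighted average derivatives
\[
\Gamma_j=\int\phi_j(x)\nabla\mu(x)\,dx=-\int\nabla\phi_j(x)\,\mu(x)\,dx .
\]
Given an estimate $\hat\Gamma$, let $\tilde P$ project onto its $d_0$ leading left singular vectors.

\begin{prop}\label{prop:gamma}
Under Assumptions~\ref{a:id} and~\ref{a:index}, for $J\ge K$ the range of $\Gamma$ is the CCMS, its $d_0$th singular value is at least $\kappa$, and $\|\tilde P-P_0\|\le K\|\hat\Gamma-\Gamma\|$.
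\end{prop}

The proof is in Appendix~\ref{p:gamma}. If $d_0$ is unknown, count the singular values of $\hat\Gamma$ above a threshold $\eta_n\to0$. By Weyl's inequality this count is consistent whenever $\|\hat\Gamma-\Gamma\|=o_p(\eta_n)$.

\subsection{Black-box nuisance estimates}

Let $\hat m$ and $\hat\pi$ be trained on a separate sample, with $|\hat m|\le L$ and $\hat\pi\ge1/L$. We treat them as fixed. The doubly robust estimate of $\Gamma_j$ is
\begin{equation}\label{eq:dr}
\hat\Gamma_j=-\frac1n\sum_{i=1}^n\Big[\frac{\nabla\phi_j(X_i)}{\hat\pi(X_i\mid C_i)}\{Y_i-\hat m(X_i,C_i)\}+\int\nabla\phi_j(x)\,\hat m(x,C_i)\,dx\Big].
\end{equation}

\begin{theorem}[Minimax rate with black-box nuisances]\label{thm:dr}
Consider the laws that satisfy Assumptions~\ref{a:id} and~\ref{a:index}, $\|\hat m-m\|\le R_m$ and $\|\hat\pi-\pi\|\le R_\pi$, with norms in $L_2(dx\otimes\Prob_C)$. Uniformly over this class, \eqref{eq:dr} gives
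\[
\E\|\tilde P-P_0\|\lesssim n^{-1/2}+R_mR_\pi
\]
for large $n$. There is a pair $(\hat m,\hat\pi)$ for which this rate is a minimax lower bound whenever $n^{-1/2}\le R_m\le1$ and $0\le R_\pi\le1$.
\end{theorem}

The proof is in Appendix~\ref{p:dr}. If $\pi$ is known, the rate is $n^{-1/2}$ in every dimension, even with $\hat m=0$.

\subsection{Smooth nuisance functions}

Fix $t>0$. A function on $[0,1]$ has H\"older-$t$ norm at most $L$ if its derivatives of order $0,\dots,\lceil t\rceil-1$ are bounded by $L$, and the last is H\"older with exponent $t-\lceil t\rceil+1$ and constant $L$. Let $\mathcal H(L)$ contain the functions of $v=(x,c)\in[0,1]^{p+q}$ that have H\"older-$s$ norm at most $L$ in each $x_j$ and H\"older-$t$ norm at most $L$ in each $c_j$, with the other coordinates held fixed. Put
\[
\nu=p/s+q/t .
\]

\begin{assumption}[Smoothness]\label{a:smooth}
$\X=[0,1]^p$ and $\mathcal C=[0,1]^q$. The confounders have a density $f_C\ge1/L$, and $m,\pi,f_C\in\mathcal H(L)$.
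\end{assumption}

We estimate $\Gamma$ by a cubic expansion with a truncated cubic term, following \citet{kp} and \citet{robins08}. Let $\vartheta=(m\pi f_C,\ \pi f_C,\ f_C)$. Let $H$ be smooth and compactly supported on $\R^3$, with $H(y)=y_1y_3/y_2$ near the set $\{\max_l|y_l|\le L^3,\ y_2\ge L^{-2}\}$. Then
\[
\Gamma_j=-\int\nabla\phi_j(x)\,H\{\vartheta(v)\}\,dv .
\]
Draw independent uniform variables $U_i$ on $[0,1]^p$. For $l=1,2,3$, let $(\xi_{li},V_{li})$ be $(Y_i,(X_i,C_i))$, $(1,(X_i,C_i))$ and $(1,(U_i,C_i))$, respectively. If $D$ is an operator with kernel $D(v,v')$, an average of the $\xi_{li}D(v,V_{li})$ is unbiased for $D\vartheta_l(v)$. We call it an \emph{empirical version} of $D\vartheta_l$.

For $k\ge1$, divide the cube into congruent dyadic boxes. Their sides are the largest powers of two not exceeding $k^{-1/(\nu s)}$ in the $x$ directions and $k^{-1/(\nu t)}$ in the $c$ directions. The partitions are nested, and the boxes have volume of order $1/k$. Let $\Pi_k$ be the $L_2(dv)$ projection onto piecewise polynomials of degree less than $\max(s,\lceil t\rceil)$ in each coordinate. Set
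\[
k_0=n^{\nu/(2+\nu)},\qquad k_1=n,\qquad k_3=\max\{n,n^{2\nu/(4+\nu)}\},\qquad k_2=(nk_3)^{1/2},
\]
and $D_1=\Pi_{k_1}$, $D_2=\Pi_{k_2}-\Pi_{k_1}$, $D_3=\Pi_{k_3}-\Pi_{k_2}$. Split the sample into folds $0,1,2,3$ of size $\lfloor n/4\rfloor$ and proceed as follows.
\begin{enumerate}
\item On fold 0, compute the empirical version $\tilde\vartheta$ of $\Pi_{k_0}\vartheta$. Let $T_v$ be the cubic Taylor polynomial of $H$ at $\tilde\vartheta(v)$.
\item Expand $T_v\{(D_1+D_2+D_3)\vartheta(v)\}$ into monomials in the $D_a\vartheta_l(v)$. Delete the cubic monomials whose levels $a$ are $(2,3,3)$ in some order or $(3,3,3)$.
\item In each remaining monomial, replace the factors by empirical versions from distinct folds among $1,2,3$. Call the sum $\hat H(v)$, and put $\hat\Gamma_j=-\int\nabla\phi_j(x)\hat H(v)\,dv$.
\end{enumerate}

\begin{theorem}[Minimax rate under smoothness]\label{thm:holder}
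Uniformly over the laws that satisfy Assumptions~\ref{a:id}, \ref{a:index} and~\ref{a:smooth}, this estimator gives
\[
\E\|\tilde P-P_0\|\lesssim n^{-\min\{1/2,\ 4/(4+\nu)\}}
\]
for large $n$. For every $1\le d_0<p$, the same rate is a minimax lower bound over this class.
\end{theorem}

The proof is in Appendix~\ref{p:holder}.

\begin{remark}
For $s=t=3$, the CCMS is root-$n$ estimable exactly when $p+q\le12$. With $p=10$ and $q=5$ the rate is $n^{-4/9}$, whereas \eqref{eq:old} is slower than $n^{-3/14}$ for any first stage. The lower bound uses uniform marginals for $X$ and $C$ and a single known, infinitely differentiable link. The dependence on $p$ is thus caused by confounding alone.
\end{remark}

\section{Discussion}\label{sec:disc}

The second stage of a modular procedure can pass on the first-stage error without inflating it, and the exponent of its own error depends on $d_0$ and not on $p$. Estimating averages of the gradient directly gives the optimal rate in both nuisance models considered here.

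The results have several limitations. Theorem~\ref{thm:upper} concerns the global minimizer of a nonconvex criterion and does not settle the exact rate of csMAVE itself. The estimator of Theorem~\ref{thm:holder} uses $s$, $t$ and $L$, and all three nuisance functions must share the same smoothness. Finally, like the rate theorem of \citet{hcn}, we restrict only the mean of $Y^x$. If $Y^x$ itself depends on $x$ only through $\beta_0^\top x$, the model is smaller and our minimax lower bounds do not cover it.

\appendix
\part*{Appendix}

\section{Assumptions}

The rate theorem of \citet{hcn} assumes identification with strong positivity, a compactly supported exposure density with four bounded derivatives, a link with three bounded derivatives, and a nonsingular matrix in Assumption~\ref{a:index}(c). Multiply the link by a smooth cutoff equal to one near $\beta_0^\top\X$. Their conditions then give Assumptions~\ref{a:id} and~\ref{a:index} with $s=3$ and some $L$, except that we state explicitly that $\X$ has a null boundary. Their first-stage condition is Assumption~\ref{a:first} with $r=\infty$. Theorem~\ref{thm:upper} does not need their smoothness conditions on $f_X$, $m$ and $\pi$, or their condition on local Gram matrices.

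The laws used for Theorem~\ref{thm:lower}(b) and Theorem~\ref{thm:dr} have $f_X\equiv1$. Under them, $m$, $\pi$ and the conditional variance of $Y$ have bounded $x$-derivatives of every order. These lower bounds therefore persist under the smoothness conditions of \citet{hcn}.

\section{Technical Lemmas}

Write $b=n^{-1/d_0}$, and let $B(x,\rho)$ denote a closed ball. Since $d\log\psi/d\log\tau\ge1/s$,
\begin{equation}\label{eq:psi}
\psi(a\tau)\le a^{1/s}\psi(\tau),\qquad 0<a,\tau\le1 .
\end{equation}

\subsection{Intermediate results for Theorem~\ref{thm:upper}}

Assumptions~\ref{a:id} and~\ref{a:index} are in force in this subsection.

\begin{lemma}[Anchor points]\label{l:anchor}
There are $\rho_0,\kappa_0\in(0,1)$ and a finite set $\mathcal N$, depending only on $\X$ and $L$, such that $B(x^*,\rho_0)\subset\X$ for $x^*\in\mathcal N$, and $\max_{x^*\in\mathcal N}|e^\top\nabla\mu(x^*)|\ge\kappa_0$ for every unit vector $e\in\spn(\beta_0)$.
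\end{lemma}

\begin{proof}
The compact sets $\X_\rho=\{x:B(x,\rho)\subset\X\}$ increase to the interior of $\X$ as $\rho\downarrow0$. Choose $\rho_0$ with $L^3\operatorname{vol}(\X\setminus\X_{\rho_0})\le1/(2L)$. Since $\E\{(e^\top\nabla\mu(X))^2\}\ge1/L$, some $x\in\X_{\rho_0}$ has $|e^\top\nabla\mu(x)|\ge(2L)^{-1/2}=:2\kappa_0$. The gradient is $L$-Lipschitz, so a $(\kappa_0/L)$-net of $\X_{\rho_0}$ serves as $\mathcal N$.
\end{proof}

\begin{lemma}[Contrasts]\label{l:contrast}
There is an integer $M=M(s,d_0)$ with the following property. For each $\tau\in(0,1]$ there is a set $\mathcal A_\tau$ of tuples $(y_0,\dots,y_M)$ of points in $(0,1)^{d_0}$, of volume at least $\kappa\psi(\tau)$, such that each tuple admits weights with
\[
\lambda_0=1,\qquad \sum_j|\lambda_j|\le K,\qquad \Big|\sum_j\lambda_ju(y_j)\Big|\le K\tau[u]_s\quad\text{for all }u .
\]
\end{lemma}

\begin{proof}
It suffices to treat $\tau\le\tau_0$ for a small constant $\tau_0$, since $\mathcal A_{\tau_0}$ serves for larger $\tau$.

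Suppose $d_0\ge2$. Let $M$ be the dimension of the space of polynomials of total degree less than $s$, and fix $M$ points of the open cube that are unisolvent for this space. Let $y_1,\dots,y_M$ range over fixed small balls around them, so that the Lagrange polynomials $\ell_j$ exist and have bounded coefficients. Let $y_0$ range over $B(y_1,\tau)$. The volume is of order $\tau^{d_0}$. The weights $\lambda_j=-\ell_j(y_0)$, $j\ge1$, make the contrast vanish on polynomials of degree less than $s$. For $j\ge2$ we have $|\lambda_j|\le K\tau$, because $\ell_j(y_1)=0$. After subtracting a Taylor polynomial at $y_1$, we may assume $|u(y)|\le[u]_s\|y-y_1\|^s$. The term $j=1$ is then zero, and every other term is $O(\tau[u]_s)$.

Suppose $d_0=1$. Take $M=s$, $y_0\in(0,1/2)$ and $y_j=y_0+\rho_j$. Fix exponents $1/(2s)>a_2>a_2'>\dots>a_s>a_s'>0$. Let $\rho_j\in[\tau^{a_j},\tau^{a_j'}]$ for $j\ge2$, and let $0<\rho_1\le\tau/(\rho_2\cdots\rho_s)$. The volume is a constant times $\tau\log^{s-1}(1/\tau)$. Also $\rho_1\le\tau^{1/2}$, so for small $\tau_0$ we have $\rho_{j+1}\ge2\rho_j$ and $\rho_s<1/2$. Use the divided-difference weights
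\[
\lambda_j=\prod_{l\ne0}(y_0-y_l)\Big/\prod_{l\ne j}(y_j-y_l).
\]
Since $|y_j-y_l|\ge\rho_l/2$ for $l\notin\{0,j\}$, we have $|\lambda_j|\le2^{s-1}$. A divided difference of order $s$ is at most $[u]_s/s!$ in modulus. The contrast is therefore at most $\rho_1\cdots\rho_s[u]_s\le\tau[u]_s$.
\end{proof}

\begin{lemma}[Stability of the index space]\label{l:stable}
Let $\tau\in(0,1]$ and $L\le\Lambda\le\log n$. With probability at least $1-Ke^{-\kappa n\psi(\tau)}-o(1)$, every $F=\gamma(\beta^\top\cdot)\in\F_d(\Lambda)$ with $d\le d_0$ and $\|F-\mu\|_{n,1}\le\kappa\Lambda^{-p-1}$ satisfies $d=d_0$ and
\[
\|P_\beta-P_0\|\le K\big\{\Lambda\tau b^s+\psi(\tau)^{-1/r}\|F-\mu\|_{n,r}\big\}.
\]
The $o(1)$ term is uniform in $\tau$, $\Lambda$ and the law.
\end{lemma}

\begin{proof}
Put $\kappa_1=\kappa_0/(2\sqrt{p|\mathcal N|})$, $\kappa_2=\kappa_1/6$ and $\rho=\min(\rho_0/2,\kappa_2/L)$. Complete $\beta_0$ to an orthogonal matrix $(\beta_0,\beta_\perp)$. We use the coordinates $z=\beta_0^\top x$ and $w=\beta_\perp^\top x$.

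\emph{Step 1: the gradients are close.} Partition $\X$ into $O(a^{-p})$ cells of diameter at most $a=n^{-1/(p+2)}$. Let $S_n$ be the sum over cells of the absolute difference between empirical and true probabilities. By Cauchy--Schwarz, $\E S_n\lesssim(a^{-p}/n)^{1/2}=a$. The function $|F-\mu|$ is bounded by $2\Lambda$ and is $2\Lambda$-Lipschitz. Hence, for all $F$ at once,
\[
\int_\X|F-\mu|\le L\|F-\mu\|_{n,1}+K\Lambda(a+S_n).
\]
If $B(x,\delta)\subset\X$, averaging against a smooth density on this ball and integrating by parts gives
\[
\|\nabla(F-\mu)(x)\|\le2\Lambda\delta+K\delta^{-p-1}\int_\X|F-\mu| .
\]
Take $\delta=\min(\kappa_2/4,\rho)/\Lambda$, and note that $\Lambda^{p+2}(a+S_n)=o_p(1)$. If the constant in the hypothesis on $F$ is small enough, then with probability $1-o(1)$ all the $F$ in question satisfy
\begin{equation}\label{eq:grad}
\|\nabla F-\nabla\mu\|\le\kappa_2\quad\text{on }B(x^*,\rho),\ x^*\in\mathcal N .
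\end{equation}

\emph{Step 2: a wrong subspace forces a slope in $w$.} Let $G$ have columns $\nabla F(x^*)$, $x^*\in\mathcal N$. By Lemma~\ref{l:anchor} and \eqref{eq:grad}, $\|e^\top G\|\ge\kappa_0/2$ for unit $e\in\spn(\beta_0)$. So the $d_0$th singular value of $G$ is at least $\kappa_0/2$. The columns lie in $\spn(\beta)$, whence $d=d_0$ and $P_\beta=GG^+$. Therefore
\[
\Delta:=\|P_\beta-P_0\|=\|\beta_\perp^\top P_\beta\|\le(2/\kappa_0)\|\beta_\perp^\top G\| .
\]
It follows that $|\partial_{w_l}F(x^*)|\ge\kappa_1\Delta$ for some $l$ and some $x^*=(z^*,w^*)\in\mathcal N$. On $B(x^*,\rho)$ we have $\|\nabla F-\nabla F(x^*)\|\le3\kappa_2=\kappa_1/2$ and $\|\nabla F\|\le2L$. Since $\nabla_wF=\beta_\perp^\top P_\beta\nabla F$, on this ball
\begin{equation}\label{eq:slope}
\partial_{w_l}F\text{ has one sign},\qquad|\partial_{w_l}F|\ge\kappa_1\Delta/2,\qquad\|\nabla_wF\|\le2L\Delta .
\end{equation}

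\emph{Step 3: the sample contains many contrasts.} Fix a pair $(x^*,l)$ and a constant $\rho'\le\rho/4$, to be chosen below. For large $n$, the ball $B(z^*,\rho/2)$ contains $\kappa n$ disjoint open cubes $Q$ of side $b$. A \emph{group} for $Q$ is a tuple of sample points $(Z_j,W_j)$, $0\le j\le M$, such that:
\begin{itemize}[nosep]
\item the $Z_j$ lie in $Q$ and form a tuple of $\mathcal A_\tau$ when $Q$ is rescaled to the unit cube;
\item $W_0\in B(w^*+\rho e_l/4,\rho')$, and $W_j\in B(w^*,\rho')$ for $j\ge1$.
\end{itemize}
Here $e_l$ is the $l$th coordinate vector.

Extend the sample to an infinite sequence, and take its first $N$ points, with $N\sim\text{Poisson}(n/2)$ independent of it. Retain each point with probability $1/\{Lf_X(X_i)\}$. The result is a Poisson process of intensity $n/(2L)$ on $\X$. It is contained in the original sample with probability at least $1-e^{-\kappa n}$. The disjoint sets $Q\times B(w^*,\rho/2)\subset B(x^*,\rho)$ receive independent Poisson numbers of uniform points, with a mean that does not depend on $n$. Each receives exactly $M+1$ points that form a group with probability at least $\kappa\psi(\tau)$. By a Chernoff bound, the sample contains at least $\kappa n\psi(\tau)$ disjoint groups with probability at least $1-Ke^{-\kappa n\psi(\tau)}$. A union bound gives this for all pairs $(x^*,l)$. The event does not involve $F$.

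\emph{Step 4: each group detects the slope.} Given $F$, take the pair $(x^*,l)$ from Step 2 and one of its groups. With $u(z)=F(z,w^*)-g(z)$,
\[
\sum_j\lambda_j(F-\mu)(Z_j,W_j)=\sum_j\lambda_ju(Z_j)+\sum_j\lambda_j\{F(Z_j,W_j)-F(Z_j,w^*)\}.
\]
Since $[u]_s\le2\Lambda$, Lemma~\ref{l:contrast} bounds the first sum by $K\Lambda\tau b^s$. By \eqref{eq:slope}, the second has modulus at least $\kappa_1\rho\Delta/8-2L\Delta\rho'\sum_j|\lambda_j|$. Choose $\rho'$ so that this is at least $\kappa_1\rho\Delta/16$. Then either $\Delta\le K\Lambda\tau b^s$, or every group has a point at which $|F-\mu|\ge\kappa\Delta$. In the second case, Step 3 gives $\|F-\mu\|_{n,r}\ge\kappa\Delta\psi(\tau)^{1/r}$.
\end{proof}

\subsection{Intermediate results for the lower bounds}

\begin{lemma}[Interpolation at random points]\label{l:interp}
Let $Z_1,\dots,Z_n$ be independent points in $\R^{d_0}$ with a common density bounded by a constant, and let $\tau\in(0,1]$. There is a random index set $\mathcal B$ with $\E|\mathcal B|\le Kn\psi(\tau)$ and the following property. For any numbers $|v_i|\le\tau b^s$, some smooth $u$ satisfies $u(Z_i)=v_i1(i\notin\mathcal B)$ for all $i$, and $\sup\|\nabla^ku\|\le b^{s-k}$ for $0\le k\le s$.
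\end{lemma}

\begin{proof}
Condition on $Z_i$. The points $(Z_j-Z_i)/b$, $j\ne i$, are independent with density at most $K/n$. List those in the open unit ball as $y_1,\dots,y_{M_i}$, with norms $\rho_1\le\rho_2\le\cdots$, and put $\rho_j=1$ for $j>M_i$. We construct a function $\varphi_i$, supported in the unit ball, that equals one at the origin and zero at each $y_j$. Let $\chi$ be smooth and supported in the open unit ball, with $\chi(0)=1$. For $y'\neq0$ put $\ell_{y'}(y)=1-y^\top y'/\|y'\|^2$.

\emph{Step 1: two bump functions.} The first is
\[
\chi(y/\varrho)\prod_{j\le\min(M_i,s)}\ell_{y_j}(y),\qquad\varrho=\rho_{s+1}.
\]
As a function of $y/\varrho$ on the unit ball, the $j$th linear factor and its gradient are at most $2\varrho/\rho_j$. So the bump has $\|\cdot\|_s$ norm at most $K\varrho^{-s}\prod_{j\le s}(\varrho/\rho_j)=K/(\rho_1\cdots\rho_s)$.

If $d_0\ge2$ and $M_i\ge2$, one linear factor can vanish at both $y_1$ and $y_2$. Let $\alpha$ be the angle between them, and let $y'$ be the point of the line through them that is nearest the origin. Then $\|y'\|=\rho_1\rho_2\sin\alpha/\|y_1-y_2\|\ge\rho_1\sin\alpha/2$. The second bump uses $\ell_{y'}$, the factors $\ell_{y_j}$ for $3\le j\le\min(M_i,s+1)$, and $\varrho=\rho_{s+2}$. By the same calculation its norm is at most $K/(\rho_1\sin\alpha\,\rho_3\cdots\rho_{s+1})$.

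The smaller of the two bounds is at most their geometric mean with weights $3/4$ and $1/4$, and hence at most $K(\rho_2/\sin\alpha)^{1/4}/(\rho_1\cdots\rho_{s+1})$. Also $\rho_2\le(\rho_2\cdots\rho_{s+1})^{1/s}$. We may therefore choose $\varphi_i$ with $\|\varphi_i\|_s\le T_i:=K\Xi/\rho_1$, where
\[
\Xi=\begin{cases}(\sin\alpha)^{-1/4}\prod_{j=2}^{s+1}\rho_j^{-1+1/(4s)},&d_0\ge2,\\[2pt] (\rho_2\cdots\rho_s)^{-1},&d_0=1,\end{cases}
\]
and $\Xi=1$ if $M_i\le1$.

\emph{Step 2: few indices are bad.} Let $N_i$ count the sample points within distance $2b$ of $Z_i$, including $Z_i$. Set $\mathcal B=\{i:N_iT_i>1/\tau\}$. We split the event $\{i\in\mathcal B\}$ according to $k=\min(M_i,s+1)$. All moments of $N_i$ are bounded, so $k=0$ contributes at most $K\tau^{d_0}$ by Markov's inequality.

For $k\ge1$, take a union bound over the at most $n^k$ choices of the $k$ nearest points. Their joint density is at most $(K/n)^k$. Moreover $N_i\le N'$, where $N'$ is $s+2$ plus the number of the remaining rescaled points in $B(0,2)$. This variable is independent of the chosen points and has bounded moments. The contribution is thus at most
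\[
K\,\E\int_{B(0,1)^k}1\{\rho_1\le K\tau N'\Xi\}\,dy_1\cdots dy_k .
\]
For $d_0\ge2$, integrate over the radius $\rho_1$ first. This leaves $K\tau^{d_0}$ times the integral of $\Xi^{d_0}$ over the other variables. That integral is finite, because
\[
\int_0^\pi(\sin\alpha)^{d_0-2-d_0/4}\,d\alpha<\infty,\qquad\int_0^1\rho^{-1+d_0/(4s)}\,d\rho<\infty .
\]
For $d_0=1$, the event says that a product of at most $s$ of the $|y_j|$ is at most $a=K\tau N'\ge\tau$. Its volume is at most $Ka\{1+\log(1/\tau)\}^{s-1}$. In both cases $\Prob(i\in\mathcal B)\le K\psi(\tau)$.

\emph{Step 3: summing the bumps.} The function $u(z)=\sum_{i\notin\mathcal B}v_i\varphi_i\{(z-Z_i)/b\}$ takes the required values. Let $I(z)=\{i:\|z-Z_i\|\le b\}$. Each $i\in I(z)$ has $N_i\ge|I(z)|$, so
\[
\|\nabla^ku(z)\|\le\tau b^{s-k}\sum_{i\in I(z)\setminus\mathcal B}T_i\le b^{s-k}\sum_{i\in I(z)}N_i^{-1}\le b^{s-k}.\qedhere
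\]
\end{proof}

The minimax lower bounds use random sign perturbations, as in \citet{bm} and \citet{robins09}. To keep the ERS of exact index form, we use overlapping bumps whose squares sum to one. Let $g_0(z)=(4d_0)^{-1}\sum_j\sin z_j$. Define
\[
\beta_\theta=(e_1\cos\theta+e_p\sin\theta,\ e_2,\dots,e_{d_0}),\qquad\mu_\theta(x)=g_0(\beta_\theta^\top x).
\]
For small $\theta\geq0$ and uniform $X$, these surfaces satisfy Assumption~\ref{a:index}, and $\|P_{\beta_\theta}-P_{\beta_0}\|=\sin\theta$.

In all laws below, $C$ is uniform and $Y\in\{-1,1\}$, so a law is specified by $(m,\pi)$. Set $Y^x=1$ if an independent uniform variable is at most $\{1+m(x,C)\}/2$, and $Y^x=-1$ otherwise. Then Assumption~\ref{a:id} holds when $\pi\ge1/2$. Let $\Q_0$ be the law with $(m,\pi)=(\mu_0,1)$.

Let $\sigma_0$ be smooth and supported in $[0,2]$, with $\sum_{k\in\mathbb Z}\sigma_0(y-k)^2\equiv1$. Put $\sigma(y)=\{\sigma_0(y)-\sigma_0(y-2)\}/\sqrt2$. Then $\sigma$ is supported in $[0,4]$, has integral zero, and satisfies $\sum_k\sigma(y-k)^2\equiv1$. Take positive multiples $N_x,N_c$ of 4 and put $N=N_x^pN_c^q$. In each $x$ coordinate consider the $N_x$ one-periodic extensions of $\sigma(N_x\,\cdot-k)$, and do likewise in each $c$ coordinate with $N_c$. Denote their tensor products by $\sigma_1,\dots,\sigma_N$. For independent uniform signs $\omega_k$, the function $\zeta=\sum_{k=1}^N\omega_k\sigma_k$ satisfies
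\begin{equation}\label{eq:zeta}
|\zeta|\le K,\qquad\int\zeta\,dx=\int\zeta\,dc=0,\qquad\E_\omega\zeta\equiv0,\qquad\E_\omega\zeta^2\equiv1 .
\end{equation}

\begin{lemma}[Confounding can hide a rotation]\label{l:mix}
Let $a_m,a_\pi>0$, $a=\max(a_m,a_\pi)$, $\theta=a_ma_\pi$ and $A=(\mu_0-\mu_\theta)/\theta$. Define $\Q_\omega$ by
\[
\pi=1+a_\pi\zeta,\qquad m=\mu_\theta+a_mA\zeta .
\]
If $a$ and $n^2a^4/N$ are smaller than a suitable constant, then each $\Q_\omega$ has $f_X\equiv1$ and ERS $\mu_\theta$, and $\theta$ is a minimax lower bound over $\{\Q_0\}\cup\{\Q_\omega\}$. In addition, $n^{-1/2}$ is a minimax lower bound over $\Q_0$ and the law $(m,\pi)=(\mu_{\kappa/\sqrt n},1)$, for any small fixed $\kappa$.
\end{lemma}

\begin{proof}
The function $A$ and each of its derivatives are bounded on the cube, uniformly in $\theta$. For small $a$ we have $\pi\ge1/2$ and $|m|\le1/2$. By \eqref{eq:zeta}, $\pi$ is a conditional density, $f_X\equiv1$ and $\int m\,dc=\mu_\theta$.

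Relative to the uniform law of $(y,x,c)$, the densities of $\Q_0$ and $\Q_\omega$ are $f_0=1+y\mu_0\ge3/4$ and $f_\omega=\pi(1+ym)$. Because $\mu_\theta+\theta A=\mu_0$,
\[
f_\omega-f_0=\zeta\{a_\pi(1+y\mu_\theta)+ya_mA\}+y\theta A(\zeta^2-1).
\]
This difference is bounded by $Ka$ and has mean zero over $\omega$. Let $\omega'$ be an independent copy of $\omega$, and put $S=\int(f_\omega-f_0)(f_{\omega'}-f_0)/f_0\ge-1$. Then
\[
1+\chi^2(\E_\omega\Q_\omega^n,\Q_0^n)=\E(1+S)^n\le\E e^{nS}.
\]
Split $S$ over the $N$ grid cells of the $(x,c)$ cube. Each term is centered and bounded by $Ka^2/N$. It depends only on the signs in a block of four consecutive indices per coordinate. Group the cells by their indices modulo 4. This gives $4^{p+q}$ classes, each consisting of independent terms. H\"older's inequality across classes and Hoeffding's lemma within them give $\E e^{nS}\le\exp(Kn^2a^4/N)\le2$.

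The total variation distance between $\E_\omega\Q_\omega^n$ and $\Q_0^n$ is therefore at most $1/2$. Their subspaces are $\sin\theta$ apart. So every estimator errs by at least $\sin\theta/2$ with probability at least $1/4$ under one of the laws. For the last assertion, the same argument applies with $\chi^2\le(1+K\kappa^2/n)^n-1\le1$.
\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{p:upper}

For large $n$ we have $\mu\in\F_{d_0}(\Lambda_n)$. With probability tending to one, $\|\hat\mu-\mu\|_{n,r}\le\eta_n$. In that case $\hat d\le d_0$ and $\|\hat F_{\hat d}-\mu\|_{n,1}\le2\eta_n=o(\Lambda_n^{-p-1})$. Lemma~\ref{l:stable} with $\tau=1$ shows that $\Prob(\hat d=d_0)\to1$. By minimality, $\|\hat F_{d_0}-\mu\|_{n,r}\le2\|\hat\mu-\mu\|_{n,r}=O_p(R_n)$.

Write $\tau_n=\tau_n(R_n)$, fix $a>1$, and apply the lemma with $\tau=\min(1,a\tau_n)$. By \eqref{eq:tau}, $n\psi(\tau_n)\ge1$, so \eqref{eq:psi} gives $n\psi(\tau)\ge\min(n,a^{1/s})$. The failure probability is thus at most $Ke^{-\kappa a^{1/s}}+o(1)$. We have $\tau b^s\le a\varepsilon_n(R_n)$. If $\tau=1$, then $\psi(\tau)^{-1/r}R_n=R_n$. If $\tau<1$, then $\tau>\tau_n$, so $\tau$ violates \eqref{eq:tau} and $\psi(\tau)^{-1/r}R_n<\tau b^s$. In both cases the bound of the lemma is $O_p\{R_n+\Lambda_n\varepsilon_n(R_n)\}$. Since $a$ can be arbitrarily large, the theorem follows. \qed

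\subsection{Proof of Theorem~\ref{thm:lower}}\label{p:lower}

(a) Obtain $\beta$ from $\beta_0$ by rotating the first column through a deterministic angle $\theta$ toward a fixed unit vector orthogonal to $\spn(\beta_0)$. Then $\|P_\beta-P_0\|=\sin\theta$. The variables $Z_i=\beta^\top X_i$ have a bounded density. The numbers $v_i=\mu(X_i)-g(Z_i)$ satisfy $|v_i|\le K_1\theta$ for a constant $K_1$. Taking $\theta=\kappa R$ and $\gamma=g$ gives a surface within $R$ of $\mu$ whose subspace error is of order $R$.

For the other term, write $\tau_n=\tau_n(R)$. Take $\tau=a\tau_n$ with $a\in(0,1)$, and $\theta=\tau b^s/K_1$. Let $u$ be given by Lemma~\ref{l:interp} and put $\gamma=g+u$. Then $F(X_i)=\mu(X_i)$ for $i\notin\mathcal B$, and $|F(X_i)-\mu(X_i)|\le\tau_nb^s$ for $i\in\mathcal B$. By Markov's inequality and \eqref{eq:psi},
\[
\Prob\{|\mathcal B|\ge n\psi(\tau_n)\}\le Ka^{1/s},
\]
which is at most $\epsilon$ for small $a$. Suppose $|\mathcal B|<n\psi(\tau_n)$. If $n\psi(\tau_n)\le1$, then $\mathcal B$ is empty and $\|F-\mu\|_{n,r}=0$. Otherwise \eqref{eq:tau} gives $\|F-\mu\|_{n,r}\le\tau_nb^s\psi(\tau_n)^{1/r}\le R$. The subspace error is $\sin\theta\gtrsim a\,\varepsilon_n(R)$.

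In both constructions $\|\gamma\|_s\le2L$, and $\|\nabla\gamma(\beta^\top x)-\nabla g(\beta_0^\top x)\|\le K\theta+b^{s-1}$ on $\X$. So Assumption~\ref{a:index}(c) holds with $2L$ for small $\kappa$ and large $n$. Choose the construction with the larger angle.

(b) Assume $R>0$ and take $\hat\mu=\mu_0$. Apply Lemma~\ref{l:mix} with $N_x=4$, $N_c=4n^2$, $a_\pi=\kappa$ and $a_m=\kappa R$. Then $n^2a^4/N\le\kappa^4$ and $\theta=\kappa^2R$. For small $\kappa$, $\sup_\X|\mu_\theta-\mu_0|\le K\theta\le R$, so all the laws belong to the class. \qed

\subsection{Proof of Proposition~\ref{prop:gamma}}\label{p:gamma}

Each column of $\Gamma$ lies in $\spn(\beta_0)$. For each $x^*\in\mathcal N$, choose a listed ball that contains $x^*$ and has radius at most $\kappa_0/(4L)$. These finitely many balls are among the first $J$ once $J\ge K$. On such a ball, $\nabla\mu$ is within $\kappa_0/2$ of $\nabla\mu(x^*)$. By Lemma~\ref{l:anchor}, each unit $e\in\spn(\beta_0)$ therefore has $|e^\top\Gamma_j|\ge(\kappa_0/2)\int\phi_j$ for one of the chosen $j$. This proves the first two claims.

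The norm of $(I-\tilde P)\hat\Gamma$ is the $(d_0+1)$th singular value of $\hat\Gamma$, which is at most $\|\hat\Gamma-\Gamma\|$. Hence
\[
\|\tilde P-P_0\|=\|(I-\tilde P)\Gamma\Gamma^+\|\le2\|\hat\Gamma-\Gamma\|/\kappa .
\]
This proves the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:dr}}\label{p:dr}

Conditioning on $(X,C)$ in \eqref{eq:dr} gives
\[
\E\hat\Gamma_j-\Gamma_j=-\iint\nabla\phi_j\,\frac{(\hat m-m)(\hat\pi-\pi)}{\hat\pi}\,dx\,d\Prob_C .
\]
By Cauchy--Schwarz this has norm at most $LR_mR_\pi/j$. Each summand of \eqref{eq:dr} has norm at most $K(1+|Y_i|)/j$. Thus $\E\|\hat\Gamma_j-\Gamma_j\|^2\lesssim j^{-2}(n^{-1}+R_m^2R_\pi^2)$. Summing over $j$ and applying Proposition~\ref{prop:gamma} proves the upper bound.

For the lower bound take $(\hat m,\hat\pi)=(\mu_0,1)$. The last assertion of Lemma~\ref{l:mix} gives the term $n^{-1/2}$; its two laws are in the class because $R_m\ge n^{-1/2}$. If $R_\pi>0$, apply the lemma with $N_x=4$, $N_c=4n^2$, $a_m=\kappa R_m$ and $a_\pi=\kappa R_\pi$. For small $\kappa$ we have $|m-\hat m|\le Ka_m\le R_m$ and $|\pi-\hat\pi|\le Ka_\pi\le R_\pi$. This gives the lower bound $\theta=\kappa^2R_mR_\pi$. \qed

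\subsection{Proof of Theorem~\ref{thm:holder}}\label{p:holder}

Let $\delta_n=n^{-\min\{1/2,\,4/(4+\nu)\}}$. The definitions give
\[
n\le k_3\le n^2,\qquad k_3^{-2/\nu}\le\delta_n,\qquad k_3/n^2=\delta_n^2 .
\]
We use two properties of the projections. First, $\Pi_k$ is a tensor product of univariate projections that are bounded in supremum norm and reproduce polynomials. Telescoping over the coordinates gives
\begin{equation}\label{eq:approx}
\|u-\Pi_ku\|_\infty\lesssim k^{-1/\nu},\qquad u\in\mathcal H(K).
\end{equation}
Second, the kernel $\Pi_k(v,v')$ is bounded by $Kk$ and vanishes unless $v$ and $v'$ lie in the same box.

Let $w$ be a coordinate of $j\nabla\phi_j$, viewed as a function of $v$. The components of $\vartheta$ and of $G=w\nabla H(\vartheta)=w\,(1/\pi,-m/\pi,m)$ belong to $\mathcal H(K)$. We bound $\int w\{\hat H-H(\vartheta)\}$ in four steps, uniformly in $j$.

\emph{Step 1: projection.} By Taylor expansion, orthogonality and \eqref{eq:approx},
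\[
\int w\{H(\vartheta)-H(\Pi_{k_3}\vartheta)\}=\int(G-\Pi_{k_3}G)^\top(\vartheta-\Pi_{k_3}\vartheta)+O(k_3^{-2/\nu})=O(\delta_n).
\]

\emph{Step 2: Taylor remainder.} Replacing $H(\Pi_{k_3}\vartheta)$ by $T_v(\Pi_{k_3}\vartheta)$ changes the integral by at most $K\Omega$, where $\Omega=\int\|\tilde\vartheta-\Pi_{k_3}\vartheta\|^4$. The summands of $\tilde\vartheta(v)$ have second moments $O(k_0)$ and fourth moments $O(k_0^3)$. Hence
\[
\E\Omega\lesssim k_0^{-4/\nu}+(k_0/n)^2+(k_0/n)^3\lesssim n^{-4/(2+\nu)}\le\delta_n .
\]

\emph{Step 3: deleted terms.} The coefficients of the polynomial $T_v$ are bounded, because $H$ is smooth and compactly supported. By \eqref{eq:approx}, $\|D_2\vartheta\|_\infty\lesssim n^{-1/\nu}$ and $\|D_3\vartheta\|_\infty\lesssim k_2^{-1/\nu}$. Each deleted monomial is therefore bounded by a constant times
\[
(nk_2^2)^{-1/\nu}=(n^2k_3)^{-1/\nu}\le k_3^{-2/\nu}\le\delta_n .
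\]

\emph{Step 4: variance.} Condition on fold 0. The folds are independent, so $\hat H$ is unbiased for the sum of the retained monomials. Write each empirical factor as its mean, which is bounded, plus a centered part. Split each $D_a$ into its projections. The error becomes a bounded number of terms $\int w'E_1\cdots E_h$ with $1\le h\le3$. Here $w'$ is bounded and fixed, and the $E_i$ are independent centered empirical versions of projections at resolutions $k_{(1)}\le\dots\le k_{(h)}\le k_3$. When $h=3$, the deletion rule ensures that $k_{(1)}k_{(2)}\le nk_3$.

Each $E_i$ is an average of independent centered terms, and centering does not increase second moments. With one observation $(\xi_i,V_i)$ from each of the $h$ folds, it follows that
\[
\E\Big(\int w'E_1\cdots E_h\Big)^2\lesssim n^{-h}\,\E\Big(\int\prod_{i\le h}|\xi_i\Pi_{k_{(i)}}(v,V_i)|\,dv\Big)^2 .
\]
The inner integral is at most $K\prod_{i\le h}|\xi_i|\prod_{i<h}k_{(i)}$. It vanishes unless, for each $i<h$, $V_i$ lies in the box of resolution $k_{(i)}$ that contains $V_h$. This event has probability at most $K\prod_{i<h}k_{(i)}^{-1}$, and $\E(\xi_i^2\mid V_i)$ is bounded. The second moment is thus $O(n^{-h}\prod_{i<h}k_{(i)})$, which is $O(n^{-1}+k_3/n^2)=O(\delta_n^2)$.

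Together, the steps write $\hat\Gamma_j-\Gamma_j$ as a term of norm at most $K(\delta_n+\Omega)/j$ plus a term with second moment at most $K\delta_n^2/j^2$. Summing squares over $j$ gives $\E\|\hat\Gamma-\Gamma\|\lesssim\delta_n$. Proposition~\ref{prop:gamma} completes the upper bound.

\emph{Lower bound.} Put $\delta=n^{-2/(4+\nu)}$. Apply Lemma~\ref{l:mix} with
\[
N_x=4\lceil\delta^{-1/s}\rceil,\qquad N_c=4\lceil\delta^{-1/t}\rceil,\qquad a_m=a_\pi=\kappa\delta .
\]
The H\"older norms of $\zeta$ are $O(N_x^s)$ in each $x_j$ and $O(N_c^t)$ in each $c_j$. Both are $O(1/\delta)$, so all the laws satisfy Assumption~\ref{a:smooth}. Since $N\ge\delta^{-\nu}$, we have $n^2a^4/N\le\kappa^4n^2\delta^{4+\nu}=\kappa^4$. The lemma gives the lower bound $\theta=\kappa^2n^{-4/(4+\nu)}$, and its last assertion gives $n^{-1/2}$. \qed

\end{document}
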